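# A short proof of the bound on the smoothed number of Pareto-optimal solutions in bicriteria integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite set of integer vectors with two objective functions. One is arbitrary, and the other is linear with independent random coefficients that have bounded densities and finite means. Beier, Röglin, Rösner, and Vöcking bounded the expected number of Pareto-optimal solutions in this setting. We give a short, self-contained proof of their upper bound in full generality, with the leading constant 2 in place of 4. The proof differentiates the margin by which a solution beats all lighter solutions. It then needs only a telescoping sum and the fact that a unimodal function with values in $[0,h]$ has total variation at most $2h$.

## 1 Introduction

In a bicriteria optimization problem, each solution has a profit, which should be large, and a weight, which should be small. A solution $y$ *dominates* a solution $x$ if it is no worse than $x$ in either criterion and better in at least one. Solutions that are not dominated are called *Pareto-optimal*. Many algorithms, for example for the knapsack problem, work by listing these solutions, so their running times depend on how many there are.

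This number can be exponential in the number of variables, but it is usually small in applications. Smoothed analysis offers an explanation. An adversary fixes the solutions and their weights, while the profit is a linear function whose coefficients are subject to random noise. Beier, Röglin, Rösner, and Vöcking [1] proved that the expected number of Pareto-optimal solutions then grows at most quadratically with the number of variables. This holds for every fixed finite integer domain, provided that the coefficients are independent and that their densities and expected absolute values are bounded by constants.

We give a simpler proof of their theorem. Rather than asking how likely it is that some Pareto-optimal solution has its profit in a tiny interval, we ask how likely it is that a given solution is Pareto-optimal. There can be exponentially many solutions, but our bounds on these probabilities telescope.

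### 1.1 Related work

Let $n$ be the number of variables and $\phi$ an upper bound on the densities, and suppose that the coefficients have expected absolute value $O(1)$. For binary variables, Beier and Vöcking [3] proved the first polynomial bound, $O(n^4\phi)$. Beier, Röglin, and Vöcking [2] reduced it to $O(n^2\phi)$ and treated general integer domains. The article [1] combines their analysis with an argument of Röglin and Rösner [9] that saves a factor logarithmic in the size of the domain. Brunsch et al. [4] showed that $O(n^2\phi)$ is the right order for binary variables.

The proof in [1] fixes a profit threshold and studies the *loser gap*, the distance from the threshold to the next Pareto-optimal profit below it. It divides the Pareto-optimal solutions into classes according to their successors and analyzes the gap through several families of auxiliary solutions. It then discretizes the profit axis, discards the event that two profits are close, and passes to a limit. A further classification of the Pareto-optimal solutions and a tail estimate handle densities of unbounded support.

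The simplest exposition that we know of is in Röglin's survey [8, Theorem 7]. It proves the bound $n^2\phi+1$ for the binary knapsack problem with random coefficients that are uniform on subintervals of $[0,1]$ of length $1/\phi$. Even in this special case, it uses the loser gap, the discretization, the failure event, and the limit. Moitra and O'Donnell [6] recast the argument of [2] in terms of witnesses and extend it to more objectives, an approach developed further by Brunsch and Röglin [5]. These analyses also discretize the objective space, and they assume bounded support.

Several of our ingredients come from this literature. Sorting the solutions by weight and summing the increments of the best profit seen so far is the approach of Beier and Vöcking [3], who bound the conditional expectation of a positive increment from below. Grouping the solutions by one coordinate and leaving only the corresponding coefficient random is central to [1, 2] and goes back to the isolation lemma [7]. The rising and falling parts in our Lemma 1 correspond to the distinction between positive and negative slopes in [1, 9], and our exceptional solutions are a deterministic counterpart of the extraordinary solutions in [1]. What is new, to our knowledge, is to count Pareto-optimal solutions by the gradients of the increments and to bound these gradients by total variation. This step replaces the loser gap, the discretization, the failure event, the limit, and the tail estimate.

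### 1.2 Model and notation

We use the model of [1]. Let $n\ge1$ and $[n]=\{1,\dots,n\}$. The variables take values in a finite nonempty set $\mathcal D\subseteq\mathbb Z$ of size $d=|\mathcal D|$ and diameter $\Delta=\max\mathcal D-\min\mathcal D$. The set of solutions $\mathcal S\subseteq\mathcal D^n$ and the weight function $w\colon\mathcal S\to\mathbb R$ are arbitrary and deterministic.

The profit of $x\in\mathcal S$ is $p\cdot x$, where $p=(p_1,\dots,p_n)$ has independent coordinates. Each $p_i$ has a density $f_i\colon\mathbb R\to[0,\phi_i]$ and a finite expected absolute value $\mu_i=\mathbf E[|p_i|]$. Nothing is assumed about the shape or the support of $f_i$. We write $\mathcal P$ for the random set of Pareto-optimal solutions, $s^+$ for $\max\{s,0\}$, and $\partial_i$ for the partial derivative with respect to $p_i$.

### 1.3 Our results

We prove the following bound.

**Theorem 1** *Let $\mathcal D\subseteq\mathbb Z$ be a finite nonempty set of size $d$ and diameter $\Delta$, and fix any $\mathcal S\subseteq\mathcal D^n$ and any $w\colon\mathcal S\to\mathbb R$. If $p_1,\dots,p_n$ are independent and each $p_i$ has a density bounded by $\phi_i$ and expected absolute value $\mu_i$, then*

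$$
\mathbf E\big[|\mathcal P|\big]\;\le\;2\Delta d\left(\sum_{i=1}^n\phi_i\right)\left(\sum_{i=1}^n\mu_i\right)+(d-1)n+1.
$$

The main theorem of Beier et al. [1, Theorem 1] has the same hypotheses and the larger bound $4\Delta d(\sum_i\phi_i)(\sum_i\mu_i)+dn+1$, so it follows from Theorem 1. Their running time bounds for the knapsack, bounded knapsack, and bicriteria shortest path problems use only the statement of that theorem and can therefore be based on our proof. We do not revisit their lower bounds.

The next section contains the complete proof, which uses no result from the articles above.

## 2 Upper bound on the expected number of Pareto-optimal solutions

Sort the solutions by non-decreasing weight, breaking ties in a fixed way, and write $y\prec x$ if $y$ comes before $x$. Call $p$ *generic* if no two solutions have the same profit. Since $p$ has a density and the non-generic vectors lie on finitely many hyperplanes, $p$ is generic with probability one.

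**Proof of Theorem 1** Call a solution $x$ *exceptional* if, for some $i\in[n]$, no solution $y\prec x$ satisfies $y_i=x_i$. Each of the $dn$ pairs $(i,a)\in[n]\times\mathcal D$ gives rise to at most one exceptional solution, namely the first solution with $x_i=a$. The very first solution arises from $n$ of these pairs, so at most $(d-1)n+1$ solutions are exceptional. Let $\mathcal R$ be the set of all other solutions. This set does not depend on $p$.

For $x\in\mathcal R$ and $i\in[n]$, define

$$
g_x(p)=\Big(\min_{y\prec x}\;p\cdot(x-y)\Big)^{+}
\qquad\text{and}\qquad
h_{x,i}(p)=\Big(\min_{y\prec x,\;y_i=x_i}\;p\cdot(x-y)\Big)^{+}.
$$

Thus $g_x$ is the *margin* by which $x$ beats all earlier solutions, and $h_{x,i}$ is its margin over those that agree with it in coordinate $i$. Both minima range over nonempty sets because $x\in\mathcal R$. By definition,

$$
0\le g_x\le h_{x,i},\qquad\text{and $h_{x,i}$ does not depend on $p_i$.}\tag{1}
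$$

Let $p$ be generic, and let $y$ be the most profitable solution before $x$. The order of the profits is constant near $p$. Hence $g_x$ is linear near $p$, with gradient $x-y$ if $p\cdot x>p\cdot y$ and with gradient $0$ if $p\cdot x<p\cdot y$. In the second case $y$ dominates $x$. So if $x$ is Pareto-optimal, then the gradient is a nonzero integer vector, and $\sum_i|\partial_i g_x(p)|\ge1$. Taking expectations gives

$$
\mathbf{Pr}[x\in\mathcal P]\;\le\;\sum_{i=1}^n\mathbf E\big[|\partial_i g_x(p)|\big].\tag{2}
$$

We combine this with two lemmas, which are proved below.

**Lemma 1** *For all $x\in\mathcal R$ and $i\in[n]$,*

$$
\mathbf E\big[|\partial_i g_x(p)|\big]\le2\phi_i\,\mathbf E\big[h_{x,i}(p)\big].
$$

**Lemma 2** *For all $p\in\mathbb R^n$ and $i\in[n]$,*

$$
\sum_{x\in\mathcal R}h_{x,i}(p)\le\Delta d\sum_{j=1}^n|p_j|.
$$

Applying (2), Lemma 1, and Lemma 2 in this order, we obtain

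$$
\sum_{x\in\mathcal R}\mathbf{Pr}[x\in\mathcal P]
\;\le\;\sum_{i=1}^n2\phi_i\,\mathbf E\left[\sum_{x\in\mathcal R}h_{x,i}(p)\right]
\;\le\;2\Delta d\left(\sum_{i=1}^n\phi_i\right)\left(\sum_{j=1}^n\mu_j\right).
$$

Adding the exceptional solutions proves the theorem. □

It remains to prove the two lemmas.

**Proof of Lemma 1** Fix all $p_j$ with $j\ne i$, and let $u(t)$ be the value of $g_x$ when $p_i=t$. By (1), $h_{x,i}$ is now a constant $h$, and $0\le u(t)\le h$ for all $t\in\mathbb R$.

A minimum of finitely many affine functions of $t$ is concave. It is therefore first non-decreasing and then non-increasing, where either phase may be empty. Taking the positive part preserves this property. So the continuous, piecewise linear function $u$ first rises by at most $h$ and then falls by at most $h$, which gives

$$
\int_{\mathbb R}|u'(t)|\,f_i(t)\,dt\;\le\;\phi_i\int_{\mathbb R}|u'(t)|\,dt\;\le\;2\phi_i h.
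$$

By independence, the left-hand side is the conditional expectation of $|\partial_i g_x(p)|$ given the $p_j$ with $j\ne i$. Averaging over these coefficients proves the lemma. □

**Proof of Lemma 2** Fix a value $a\in\mathcal D$ that occurs as the $i$th coordinate of some solution. Let $z^1\prec\dots\prec z^m$ be all solutions with this $i$th coordinate, and put $M_k=\max_{\ell\le k}p\cdot z^\ell$. Then $M_1\le\dots\le M_m$. If $z^k\in\mathcal R$, then $k\ge2$ and

$$
h_{z^k,i}(p)=(p\cdot z^k-M_{k-1})^+=M_k-M_{k-1}.
$$

Consequently,

$$
\sum_{x\in\mathcal R:\;x_i=a}h_{x,i}(p)\;\le\;M_m-M_1\;=\;\max_{\ell\le m}\;p\cdot(z^\ell-z^1)\;\le\;\Delta\sum_{j=1}^n|p_j|.
$$

Summing over the at most $d$ values of $a$ proves the lemma. □

**Remark** Apart from ensuring that $p$ has a density, independence was used only in the last step of Lemma 1. Theorem 1 therefore remains true whenever $p$ has a joint density and the conditional density of each $p_i$, given the other coefficients, is at most $\phi_i$. Integrality was used only for the inequality $\|x-y\|_1\ge1$ behind (2). If $\mathcal D$ is a finite set of reals and distinct solutions have $\ell_1$-distance at least $\delta>0$, then the same proof gives the bound of Theorem 1 with its first term divided by $\delta$.
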